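# A Short Proof of the Single-Point Threshold for Secure Exact-Repair Regenerating Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $(n,k,d)$ exact-repair regenerating codes that must hide the file from an eavesdropper who sees all repair data sent to $\ell$ nodes, where $1\le \ell<k\le d<n$. Ye, Liu, Shum and Yeung studied when the minimum bandwidth point alone determines the storage-bandwidth region. They proved that for $k=d$ this happens exactly when $\ell\ge\lceil (d-1)/4\rceil$, and they gave a sufficient condition for $k<d$. We prove both results by one short argument, which compares the entropies of an arbitrary code with a reference profile. The argument gives a condition that is necessary and sufficient for $k<d$ as well.

**Keywords:** Secure exact-repair regenerating codes, distributed storage, entropy inequalities.

## I. Introduction

A distributed storage system must balance the amount stored in each node against the amount downloaded to replace a failed node. Dimakis *et al.* [1] determined this tradeoff under functional repair. Exact repair gives a different tradeoff [2], which has been studied through outer bounds such as [3] and through layered, cascade and moulin codes [4]–[6]. Tian [7] recently determined it for $k=d$, with no security requirement.

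Security against eavesdropping was introduced into the model by Pawar *et al.* [8]. Shah *et al.* [9] constructed secure codes at the *minimum bandwidth regenerating (MBR)* point. For several families of parameters, these codes also minimize storage, so the tradeoff collapses to one point [10], [11]. Shao *et al.* [12] proved that the collapse occurs when the number $\ell$ of wiretapped nodes is large enough, and that it can fail for small $\ell$. Ye, Liu, Shum and Yeung [13] then found the exact threshold $\lceil (d-1)/4\rceil$ for $k=d$. They also gave a sufficient condition for $k<d$ and asked whether it is tight. Later work [14] counted the Pareto optimal points achieved by secure determinant codes.

The converse in [13] consists of three arguments. The case $k=d$ at the threshold uses a weighted sum of entropy bounds, with identities checked by computer algebra. Larger $\ell$ is reached by an induction that uses another weighted sum. The case $k<d$ uses a family of bounds indexed by a binary matrix, followed by a case analysis.

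We replace all three by one comparison argument. From the entropies of the code we subtract a reference profile that satisfies two basic inequalities with equality, and we show that the remainder has the right sign. The basic inequalities are of the kind used in [3], [12], [13], and we prove them in a few lines. The comparison is the new step. It also yields the exact threshold for every $k\le d$. The only coding result that we use without proof is the achievability of the MBR point [9].

Section II fixes the model. Section III states and proves the threshold, and Section IV deduces the two theorems of [13]. Section V concludes the paper.

## II. Problem Statement and Notation

Throughout, $1\le\ell<k\le d<n$ and $[t]:=\{1,\dots,t\}$. The model is that of [13]. A uniform file $M$ with $B_s:=H(M)>0$ and an independent uniform key $Z$ are encoded into node contents $W_1,\dots,W_n$. Each $W_i$ lies in an alphabet of logarithmic size $\alpha$. A secure exact-repair regenerating code has three properties.

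- *Reconstruction.* Any $k$ node contents determine $M$.
- *Regeneration.* Any $d$ nodes other than $j$ can each send a function of their own content, in an alphabet of logarithmic size $\beta$, so that these messages determine $W_j$.
- *Security.* For any set $\mathcal L$ of $\ell$ nodes, $M$ is independent of the collection of all repair messages to nodes in $\mathcal L$, over all choices of helpers.

The codes need not be linear. The achievable region $\mathcal R_{n,k,d,\ell}$ consists of the pairs $(\bar\alpha,\bar\beta)$ with $\bar\alpha\ge\alpha/B_s$ and $\bar\beta\ge\beta/B_s$ for some code. Put

$$
m_j:=d-j,\qquad \Gamma_t:=\sum_{j=t}^{k-1}m_j,\qquad q:=k-\ell ,
$$

so that $\Gamma_k=0$ and $q\le m_\ell$. Shah *et al.* [9] proved that, for all the above parameters,

$$
(\hat\alpha,\hat\beta):=\left(d/\Gamma_\ell,\;1/\Gamma_\ell\right)\in\mathcal R_{n,k,d,\ell}.
$$

As in [13], let $\mathcal P$ be the set of triples $(k,d,\ell)$ for which

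$$
\mathcal R_{d+1,k,d,\ell}=\{(\bar\alpha,\bar\beta):\bar\alpha\ge\hat\alpha,\ \bar\beta\ge\hat\beta\}.
$$

Thus $(k,d,\ell)\in\mathcal P$ if and only if every code with $n=d+1$ satisfies

$$
B_s\le\Gamma_\ell\,\beta\qquad\text{and}\qquad dB_s\le\Gamma_\ell\,\alpha . \tag{1}
$$

When $n=d+1$, write $S_i^j$ for the message from node $i$ to node $j$. Let $S^j:=(S_i^j)_{i\ne j}$, $S^{[t]}:=(S^1,\dots,S^t)$ and $W_{[t]}:=(W_1,\dots,W_t)$. In proving (1) we may assume that the code is *symmetric*, meaning that joint entropies are unchanged when the nodes are relabelled [2], [11]. To arrange this, run $n!$ independent copies of the code, one for each relabelling. This multiplies $B_s$, $\alpha$ and $\beta$ by the same factor.

The threshold will be expressed through the weighted mean

$$
\mu:=\frac1{\Gamma_\ell}\sum_{j=\ell}^{k-1}j\,m_j .
$$

Split the weight $m_j$ as $(k-j)+(d-k)$. On $\{\ell,\dots,k-1\}$, the weights $k-j$ give the mean $\ell+(q-1)/3$, and constant weights give the mean $\ell+(q-1)/2$. Hence

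$$
\mu\ge\ell+\frac{q-1}3\ \ \text{(with equality if }k=d\text{)},\qquad \mu<\ell+\frac{q-1}2\ \ \text{if }q\ge2. \tag{2}
$$

## III. Threshold for $k\le d$

**Theorem 1.** *Let $1\le\ell<k\le d$. Then $(k,d,\ell)\in\mathcal P$ if and only if $d\mu\ge\Gamma_1$.*

**Remark.** The mean $\mu$ increases with $\ell$, and the condition holds for $\ell=k-1$. It is therefore a threshold condition on $\ell$. For $k=d$ it reads $4\ell\ge d-1$, as shown in Section IV.

Subsection III-A gives a code that violates (1) when $d\mu<\Gamma_1$. Subsection III-B proves (1) when $d\mu\ge\Gamma_1$. The construction works for every $n>d$, and the converse applies to any $d+1$ nodes of a larger system. So the same criterion holds for every $n>d$.

### A. $d\mu<\Gamma_1$ implies that $(k,d,\ell)\notin\mathcal P$

The code below has the parameters of the mode-2 cascade code [5], and our description follows the multilinear approach of [6]. It is made secure by standard linear precoding [15]. For $k=d$ it has the same parameters as the secure layered code used in [12], [13].

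Let $\mathbb F$ be a large prime field and $U:=\mathbb F^d$. Assign to node $i$ the vector $e_i:=(1,i,\dots,i^{d-1})$. Let $V\subset U$ consist of the vectors whose first $k$ coordinates vanish, so that $V=0$ when $k=d$. Any $d$ of the $e_i$ span $U$, and any $k$ of them span a complement of $V$.

For a vector space $X$ of dimension $s$, let $T(X)$ be the space of trilinear forms $\phi$ on $X$ satisfying

$$
\phi(a,b,b')=\phi(b,a,b')-\phi(b',a,b). \tag{3}
$$

Equivalently, $\phi$ is antisymmetric in its last two arguments and its cyclic sum is zero. The cyclic sum maps the forms with this antisymmetry onto the alternating forms. Hence

$$
\dim T(X)=s\binom s2-\binom s3=2\binom{s+1}3 .
$$

Choose $\phi$ uniformly from $\mathcal F:=\{\phi\in T(U):\phi=0\text{ on }V^3\}$.

*Storage.* Node $i$ stores $\phi(e_i,\cdot,\cdot)$ on $U^2$ and $\phi(\cdot,e_i,\cdot)$ on $V^2$. The first form is antisymmetric, and by (3) it determines the antisymmetric part of the second. Counting in field symbols,

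$$
\alpha=\binom d2+\binom{d-k+1}2=d(d-1)-\Gamma_1 .
$$

*Regeneration.* Helper $i$ sends to node $j$ the linear form $\phi(e_i,e_j,\cdot)$. This form vanishes at $e_j$, so $\beta=d-1$. Any $d$ such messages give $\phi(\cdot,e_j,\cdot)$ on $U^2$, and (3) then gives $\phi(e_j,\cdot,\cdot)$.

*Reconstruction.* If $K$ is the span of the vectors of $k$ nodes, these nodes know $\phi$ on $K\times U\times U$ and on $V\times K\times V$. Antisymmetry gives $\phi$ on $V\times V\times K$, and (3) gives it on $V\times K\times K$. Since $U=K\oplus V$ and $\phi=0$ on $V^3$, they know $\phi$.

*Security.* For a set $\mathcal L$ of $\ell$ nodes, let $L$ be the span of their vectors. Then $V$ embeds in $U/L$. Let $\mathcal F_{\mathcal L}\subseteq\mathcal F$ consist of the pullbacks of the forms in $T(U/L)$ that vanish on $V^3$. The restriction $T(U/L)\to T(V)$ is onto, because a form can be extended by composing it with a projection. So $\mathcal F_{\mathcal L}$ has dimension

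$$
B_s:=2\binom{d-\ell+1}3-2\binom{d-k+1}3=\sum_{j=\ell}^{k-1}m_j(m_j-1)=\Gamma_\ell\,(d-1-\mu).
$$

Choose a linear map $\pi:\mathcal F\to\mathbb F^{B_s}$ that is bijective on every $\mathcal F_{\mathcal L}$. This requires $\binom n\ell$ nonzero determinant polynomials not to vanish, which is possible over a large field. Let $M:=\pi(\phi)$, and let $Z$ be the component of $\phi$ in $\ker\pi$ with respect to a fixed complement. Then $M$ and $Z$ are uniform and independent, and together they determine $\phi$.

Adding an element of $\mathcal F_{\mathcal L}$ to $\phi$ changes no message sent to $\mathcal L$, and it can shift $M$ by any vector. Hence $M$ is independent of these messages.

For this code $dB_s-\Gamma_\ell\alpha=\Gamma_\ell(\Gamma_1-d\mu)>0$, so (1) fails.

### B. $d\mu\ge\Gamma_1$ implies that $(k,d,\ell)\in\mathcal P$

Fix a symmetric code with $n=d+1$. For $0\le t\le p\le k$ and $0\le j\le k-1$, define

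$$
G(t,p):=H(S^{[t]},W_{[p]}),\qquad x_j:=\frac{H(S^{j+1}\mid S^{[j]})}{m_j},\qquad u_j:=\alpha-\sum_{i=0}^{j-1}x_i .
$$

Thus $x_j$ is the new information in the $(j+1)$-st repair, per helper not already known.

**Lemma 1.** *For $0\le t\le j\le k-1$,*

$$
G(t+1,j+1)-G(t,j)=H(S^{j+1}\mid S^{[t]},W_{[j]})\le m_jx_t, \tag{4}
$$

*with equality if $j=t$, and*

$$
G(t+1,j+1)-G(t,j+1)=H(S^{j+1}\mid S^{[t]},W_{[j+1]})\ge\max\{0,\;m_jx_j-u_j\}. \tag{5}
$$

*Proof.* See the Appendix. ∎

Define $\theta$ by $\Gamma_\ell\theta=G(\ell,k)-G(\ell,\ell)=H(W_{[k]}\mid S^{[\ell]})$. Security, reconstruction and (4) give, for $0\le t\le\ell$,

$$
B_s=H(M\mid S^{[\ell]})\le\Gamma_\ell\theta\le\sum_{j=\ell}^{k-1}H(S^{j+1}\mid S^{[j]})\le\Gamma_\ell x_t . \tag{6}
$$

Since $x_0\le\beta$, this proves the first inequality in (1), which is due to [8]. For the second it suffices to show that $\alpha\ge d\theta$.

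If $u_\ell\ge m_\ell\theta$, then (6) gives $\alpha=u_\ell+\sum_{t<\ell}x_t\ge d\theta$, and we are done. This covers $q=1$, because subtracting (5) from (4) at $t=j=\ell$ then gives $m_\ell\theta\le u_\ell$. From now on, assume that $q\ge2$ and $u_\ell<m_\ell\theta$.

**The reference profile.** For a real number $c$, put

$$
x_j^*:=\theta+c(\mu-j),\qquad u_j^*:=m_jx_j^*-c\,\Gamma_{j+1},\qquad G^*(t,p):=\sum_{j=0}^{p-1}m_jx_j^*-c(p-t)\Gamma_p .
$$

These formulas are modelled on combinations of the MBR code with the code of Subsection III-A. We need only the following identities, each obtained by substitution:

$$
\begin{aligned}
G^*(t+1,j+1)-G^*(t,j)&=m_jx_t^*, & u_{j+1}^*&=u_j^*-x_j^*,\\
G^*(t+1,j+1)-G^*(t,j+1)&=c\,\Gamma_{j+1}=m_jx_j^*-u_j^*,\qquad & G^*(\ell,k)-G^*(\ell,\ell)&=\Gamma_\ell\theta .
\end{aligned}
$$

We have $u_\ell^*=m_\ell\theta-c\,[\Gamma_{\ell+1}-m_\ell(\mu-\ell)]$. The bracket is positive, because $q\le m_\ell$ and (2) give

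$$
\Gamma_{\ell+1}=(q-1)\left(m_\ell-\frac q2\right)\ge\frac{(q-1)m_\ell}2>m_\ell(\mu-\ell).
$$

So we can fix $c>0$ with $u_\ell^*=u_\ell$. The hypothesis $d\mu\ge\Gamma_1$ now enters, for the only time:

$$
u_0^*=d\theta+c\,(d\mu-\Gamma_1)\ge d\theta . \tag{7}
$$

Since $u_0=\alpha$, it remains to prove that $u_0\ge u_0^*$.

**The remainder.** Put $g:=G-G^*$, $y_j:=x_j-x_j^*$ and $v_j:=u_j-u_j^*$. Then

$$
v_{j+1}=v_j-y_j,\qquad v_\ell=0,\qquad g(\ell,k)=g(\ell,\ell). \tag{8}
$$

Let $r_j:=m_jy_j-v_j$ for $j\le k-2$, and let $r_{k-1}:=0$. For $0\le t\le j\le k-1$, Lemma 1 gives

$$
g(t+1,j+1)-g(t,j)\le m_jy_t\quad\text{(with equality if }j=t\text{)}, \tag{9}
$$

$$
g(t+1,j+1)-g(t,j+1)\ge r_j . \tag{10}
$$

For $j=k-1$, inequality (10) uses the lower bound $0$ in (5) and the fact that $\Gamma_k=0$. Subtracting (10) from (9) and summing over $j$, we obtain

$$
g(t,p)-g(t,t)\le\sum_{j=t}^{p-1}(m_jy_t-r_j)\qquad(0\le t<p\le k). \tag{11}
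$$

We must show that $v_0\ge0$. The next lemma treats the indices from $\ell$ upward, and the one after it descends from $\ell$ to $0$.

**Lemma 2.** *The partial sums $\sigma_t:=\sum_{j=\ell}^t r_j$ are nonnegative for $\ell\le t\le k-2$.*

*Proof.* Put $E_j:=g(j,k)-g(j,j)-\Gamma_jv_j/m_j$, so that $E_\ell=0$. For $j\le k-2$, relations (10), (9) and (8) give, respectively,

$$
g(j,k)\le g(j+1,k),\qquad g(j+1,j+1)-g(j,j)=r_j+v_j,\qquad \frac{v_j}{m_j}-\frac{v_{j+1}}{m_{j+1}}=\frac{r_j}{m_jm_{j+1}} .
$$

Since $\Gamma_j=m_j+\Gamma_{j+1}$, it follows that

$$
E_j\le E_{j+1}+\kappa_jr_j,\qquad\text{where}\quad \kappa_j:=1-\frac{\Gamma_{j+1}}{m_jm_{j+1}}=\frac12+\frac{\binom{d-k+1}2}{m_jm_{j+1}} . \tag{12}
$$

The numbers $\kappa_j$ are positive and nondecreasing in $j$.

Suppose that the smallest partial sum $\sigma_t$ is negative. By minimality, $r_t\le0$ and $\sum_{j=t+1}^{k-1}r_j\ge0$. Taking $p=k$ in (11), we get

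$$
E_t\le\frac{\Gamma_t}{m_t}\,r_t-\sum_{j=t}^{k-1}r_j\le\frac{\Gamma_{t+1}}{m_t}\,r_t\le\kappa_tr_t .
$$

The last step holds because $\Gamma_{t+1}/m_t-\kappa_t=\Gamma_{t+1}/m_{t+1}-1\ge0$. Combining this with (12) and summing by parts,

$$
0=E_\ell\le\sum_{j=\ell}^t\kappa_jr_j=\kappa_\ell\sigma_t+\sum_{j=\ell+1}^t(\kappa_j-\kappa_{j-1})(\sigma_t-\sigma_{j-1})\le\kappa_\ell\sigma_t<0,
$$

which is a contradiction. ∎

**Lemma 3.** *For $0\le t\le\ell$, we have $v_t\ge0$ and $r_t\ge0$.*

*Proof.* For $t=\ell$ this follows from (8) and Lemma 2. Let $t<\ell$, and assume the claim for $t+1,\dots,\ell$.

Put $D_i:=g(i,i+q)-g(i,i)$ for $0\le i\le\ell$. For $i<\ell$, (9) gives

$$
D_{i+1}-D_i\le(m_{i+q}-m_i)\,y_i=-qy_i .
$$

Summing over $t\le i<\ell$ and using $D_\ell=v_\ell=0$, we get $qv_t\le D_t$. On the other hand, (11) with $p=t+q$ reads

$$
D_t\le v_t+(q-1)\left(m_t-\frac q2\right)y_t-\sum_{j=t+1}^{t+q-1}r_j .
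$$

In the last sum, the terms with $j<\ell$ are nonnegative by induction. The other terms, if there are any, add up to $\sigma_{t+q-1}\ge0$. Dropping the sum and dividing by $q-1$, we obtain

$$
v_t\le\left(m_t-\frac q2\right)y_t . \tag{13}
$$

Subtracting $y_t$ gives $0\le v_{t+1}\le(m_{t+1}-q/2)\,y_t$. Since $m_{t+1}\ge m_\ell\ge q$, this forces $y_t\ge0$. Hence $v_t=v_{t+1}+y_t\ge0$, and (13) gives $r_t=m_ty_t-v_t\ge qy_t/2\ge0$. ∎

Lemma 3 and (7) give $\alpha=u_0^*+v_0\ge d\theta$. This proves (1) and completes the proof of Theorem 1.

## IV. Explicit Conditions on the Number of Wiretap Nodes

Since $\Gamma_1/d=k-1-k(k-1)/(2d)$, the first inequality in (2) shows that $d\mu\ge\Gamma_1$ holds whenever

$$
4d\,(k-\ell-1)\le3k(k-1). \tag{14}
$$

For $k=d$ the two conditions are equivalent, and (14) reduces to $4\ell\ge d-1$. This proves the first theorem of Ye *et al.*

**Corollary 1** ([13, Theorem 1])**.** *Let $1\le\ell<d$. Then $(d,d,\ell)\in\mathcal P$ if and only if $\ell\ge\lceil(d-1)/4\rceil$.*

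For general $k$ there is a sufficient condition that does not involve $k$.

**Corollary 2.** *If $1\le\ell<k\le d$ and $3\ell\ge d-1$, then $(k,d,\ell)\in\mathcal P$.*

*Proof.* Let $z$ be the integer $3k-2d$. Then (14) follows from

$$
9k(k-1)-12d(k-\ell-1)\ge9k(k-1)-12dk+4d(d+2)=(z-1)(z-2)+2(d-1)\ge0 . \qquad ∎
$$

**Corollary 3** ([13, Theorem 2])**.** *Let $1\le\ell<k\le d$. Then $(k,d,\ell)\in\mathcal P$ in each of the following cases:*

1. *$\ell=k-1$;*
2. *$\ell=k-2$ and $k\ge(d+7)/4$;*
3. *$\ell=k-3$ and $k\ge(d+8)/3$;*
4. *$\ell\le k-4$ and $d(d-\ell-1)\ge\frac12(2d-k-\ell+1)(2d+k-3\ell-5)$.*

*Proof.* In case 1, the left side of (14) is zero.

In case 2, $3k(k-1)-4d\ge(3k-7)(k-4)$, so (14) holds for $k\ge4$. For $k=3$ we have $3\le d\le5$. The condition $d\mu\ge\Gamma_1$ then reads $d^2-7d+9\le0$, which holds for these values.

In case 3, the hypothesis is $3\ell\ge d-1$, so Corollary 2 applies.

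In case 4, put $m:=d-\ell$, so that $4\le q\le m$. The hypothesis is

$$
2d(m-1)\ge4(m-1)^2-(q-3)^2 .
$$

Since $(q-3)^2\le(m-1)(m-3)$, it implies $2d\ge3m-1$. This is again $3\ell\ge d-1$. ∎

The conditions of Corollary 3 are not necessary. For $(k,d)=(31,32)$, the example treated in [13], they require $\ell\ge12$. Here $\Gamma_1/d=495/32\approx15.47$, while $\mu\approx14.95$ for $\ell=7$ and $\mu\approx15.62$ for $\ell=8$. By Theorem 1, the exact threshold is $8$.

## V. Conclusion and Discussion

For $1\le\ell<k\le d$, the MBR point alone determines the secure exact-repair region exactly when $d\mu\ge\Gamma_1$. Equivalently, if any secure code has smaller normalized storage than the MBR code, then the code of Subsection III-A does. This recovers both theorems of [13] and answers its question about $k<d$. The argument does not determine the full tradeoff curve when $d\mu<\Gamma_1$.

## Appendix: Proof of Lemma 1

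Inequality (4) is a form of Han's inequality and also appears in [13, Lemma 3]. The conditioning step behind (5) is likewise used in [13]. Recall that $S^i$ determines $W_i$, and $W_i$ determines every $S_i^j$.

Exchanging nodes $t+1$ and $j+1$ preserves the sets $[t]$ and $[j+1]$. Hence

$$
G(t+1,j+1)=H(S^{j+1},S^{[t]},W_{[j+1]})=H(S^{j+1},S^{[t]},W_{[j]}),
$$

which gives the identities in (4) and (5).

Given $S^{[t]}$, the messages from nodes $1,\dots,t$ to node $j+1$ are known. List the other $m_t$ messages to node $j+1$ as $X_1,\dots,X_{m_t}$, in increasing order of sender. By symmetry, the terms $H(X_i\mid X_1,\dots,X_{i-1},S^{[t]})$ are nonincreasing in $i$ and have average $x_t$. Since $W_{[j]}$ determines $X_1,\dots,X_{j-t}$, the conditional entropy in (4) is at most the sum of the last $m_j$ terms. This sum is at most $m_jx_t$. For $j=t$, equality holds by the definition of $x_t$.

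The first of these terms is at least $x_t$, so symmetry gives $H(S_n^{t+1}\mid S^{[t]})\ge x_t$. The message $S_n^{t+1}$ is a function of $W_n$ and also of $S^{t+1}$. Therefore

$$
H(W_n\mid S^{[t]})-H(W_n\mid S^{[t+1]})=I(W_n;S^{t+1}\mid S^{[t]})\ge x_t .
$$

Summing over $0\le t<j$ and using symmetry, we get $H(W_{j+1}\mid S^{[j]})\le u_j$. Finally, $S^{[j]}$ determines $(S^{[t]},W_{[j]})$ for $t\le j$, so

$$
H(S^{j+1}\mid S^{[t]},W_{[j+1]})\ge H(S^{j+1}\mid S^{[j]},W_{j+1})=m_jx_j-H(W_{j+1}\mid S^{[j]})\ge m_jx_j-u_j .
$$

Conditional entropy is nonnegative, and (5) follows. ∎
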